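\documentclass[twocolumn,final,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Direct Proof of the Stability Bounds for a Two-User Relay-Assisted Multiple Access Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pappas, Kountouris, Ephremides and Traganitis gave an inner and an outer bound on the stability region of two Bernoulli sources and a relay that randomly access a collision channel with erasures. We prove both bounds by computing the one-slot drift of explicit functions of the queue lengths. No dominant system or stationary probability is needed, and the only result quoted is Foster's criterion.
\end{abstract}

\section{Introduction} \label{sec:intro}

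The study of relaying began in information theory~\cite{Meulen,CoverGamal} and later reached the network layer, where a relay stores and forwards the packets that it overhears~\cite{Sadek,Partial}. At that layer one asks which arrival rates keep the queues stable. Random access makes the question hard, because a node causes interference only while it holds a packet. For slotted ALOHA without a relay, the two-user region was found in~\cite{TM}. The authors of~\cite{Rao} obtained it through dominant systems, in which empty nodes send dummy packets. For more users, the characterization in~\cite{Szpankowski} involves joint stationary probabilities of the queues.

Pappas, Kountouris, Ephremides and Traganitis~\cite{PKET} bounded the stability region of two sources and one relay from inside and from outside. Their derivation uses four dominant systems, Loynes' theorem~\cite{Loynes} and Little's theorem. It writes service rates as products of marginal probabilities, which treats coupled queues as independent, and it does not verify the stationarity that Loynes' theorem requires. We know of no other proof of these bounds.

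In this work, we prove both bounds on the original Markov chain, for all parameter values at which the formulas of~\cite{PKET} are defined. The inner bound rests on one observation. Each of its three inequalities makes a linear function of the backlogs decrease on average while one particular queue is non-empty. When that queue is empty, the function is bounded by the next one in a cycle, and going once around the cycle gains a factor less than one. The drift of a weighted sum of the three exponentials then telescopes. For the outer bound, we exhibit a polynomial of degree at most two whose drift is uniformly positive. This also settles the boundary points, and it does not use the known two-user region.

The closest earlier argument is that of Kompalli and Mazumdar~\cite{KM}, who follow Rosberg~\cite{Rosberg} in using one test function per queue, as we do. After a change of units, the inequalities of the inner bound are those of~\cite[Prop.~3.1]{KM} for three ALOHA queues. That result assumes external arrivals at every queue, and its proof needs an order-preserving dominant system and a multi-step drift criterion. Relaying does not preserve the coordinatewise order: an extra packet at one source can cause a collision that keeps a packet of the other out of the relay's queue. Our telescoping sum takes the place of those tools. Comparing linear workloads on the faces where a queue is empty is an idea from piecewise linear Lyapunov functions~\cite{DaiWeiss,DownMeyn}, and exponentiating a function with negative drift is a standard device~\cite{Hajek}. The instability argument is a form of Lamperti's second-moment method~\cite{Lamperti}, with a quadratic of the kind used for random walks in a quadrant~\cite{FMM}.

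Section~\ref{sec:model} sets up the model and Section~\ref{sec:theorems} states the bounds. Sections~\ref{sec:inner} and~\ref{sec:outer} prove them. Section~\ref{sec:results} evaluates two examples, and Section~\ref{sec:conclusions} concludes.

\section{System Model} \label{sec:model}

The model is that of~\cite{PKET}. Nodes $1$ and $2$ are the sources, node $0$ is the relay and node $3$ is the destination. Throughout, $k\in\{0,1,2\}$ and $\{i,j\}=\{1,2\}$. Time is slotted and buffers are unlimited.

Node $k$, if it holds a packet at the start of a slot, transmits with probability $q_k$. We write $\bar q_k=1-q_k$. Simultaneous transmissions are all lost, while a lone transmission by node $k$ is decoded at node $l$ with probability $p_{kl}$. A packet decoded by the destination leaves the network. A source packet decoded only by the relay moves to the relay's queue. Any other packet stays where it is. In each slot, source $i$ also receives a new packet with probability $\lambda_i$, which it may send from the next slot on. The relay has no external arrivals. All arrivals, transmission decisions and link outcomes are independent.

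A lone transmission by source $i$ thus reaches the relay's queue with probability $r_i$, and leaves the source's queue with probability $s_i$, where
\[
r_i=p_{i0}(1-p_{i3}),\qquad s_i=p_{i3}+r_i .
\]
We assume that
\begin{equation} \label{eq:standing}
0<q_1,q_2<1,\qquad s_1,s_2,p_{03}>0,
\end{equation}
which says exactly that the denominators in the bounds of~\cite{PKET} are non-zero. The further assumption $p_{03}>p_{i3}$ made there will not be needed.

The queue lengths $Q^t=(Q_0^t,Q_1^t,Q_2^t)$ at the start of slot $t$ form a Markov chain on $\mathbb{Z}_+^3$, with an arbitrary initial state. Each coordinate changes by at most one per slot.

\begin{definition}[{\cite{Szpankowski}}]
Queue $k$ is \emph{stable} if the law of $Q_k^t$ converges to a probability distribution on $\mathbb{Z}_+$. It is \emph{substable} if it has the weaker property
\[
\lim_{n\to\infty}\liminf_{t\to\infty}\Pr[Q_k^t<n]=1,
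\]
and \emph{unstable} if it is not substable.
\end{definition}

The stability region consists of those $\boldsymbol{\lambda}=(\lambda_1,\lambda_2)$ that make all three queues stable.

For a function $V$ of the state, $V'$ denotes its value one slot later, and $\Delta V=\E[V'-V\mid Q]$ is its \emph{drift} at the state $Q$. We use Foster's criterion in the following form~\cite[Chs.~11 and~13]{MT}. Suppose that a chain on a countable set has a state that is reachable from every state and has a positive holding probability. If some finite $V\ge0$ has finite drift everywhere and $\Delta V\le-1$ outside a finite set, then the law of the chain converges to a probability distribution, from every initial state.

\section{Main Results} \label{sec:theorems}

The bounds become short when traffic is measured by the number of lone transmissions that it requires. Define the load vector $x=(x_0,x_1,x_2)$ by
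\[
x_i=\frac{\lambda_i}{s_i},\qquad x_0=\frac{r_1x_1+r_2x_2}{p_{03}},
\]
and define linear forms in $y=(y_0,y_1,y_2)$ by
\[
m_0(y)=\frac{y_0}{\bar q_1\bar q_2},\quad
m_i(y)=\frac{y_i}{q_i\bar q_j},\quad
\ell_i(y)=\frac{y_i}{q_i}+\frac{y_j}{\bar q_i}.
\]

\begin{theorem}[Inner bound] \label{thm:inner}
In the model of Section~\ref{sec:model}, under~\eqref{eq:standing}, all three queues are stable if $\boldsymbol{\lambda}$ lies in $\cR_{IN}=(\cR_{IN}^1\cup\cR_{IN}^2)\cap\cR_{IN}^R$, where
\begin{align*}
\cR_{IN}^i&=\{\boldsymbol{\lambda}: m_0(x)+\ell_i(x)<1,\ m_0(x)+m_j(x)<1\},\\
\cR_{IN}^R&=\{\boldsymbol{\lambda}: m_0(x)<q_0\}.
\end{align*}
\end{theorem}
\begin{proof}
See Section~\ref{sec:inner}.
\end{proof}

\begin{theorem}[Outer bound] \label{thm:outer}
In the model of Section~\ref{sec:model}, under~\eqref{eq:standing}, some queue is unstable if $\boldsymbol{\lambda}$ does not lie in $\cR_{OUT}=(\cR_{OUT}^1\cup\cR_{OUT}^2)\cap\cR_{OUT}^R$, where
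\begin{align*}
\cR_{OUT}^i&=\{\boldsymbol{\lambda}: \ell_i(x)<1,\ m_j(x)<1\},\\
\cR_{OUT}^R&=\{\boldsymbol{\lambda}: x_0<1\}.
\end{align*}
\end{theorem}
\begin{proof}
See Section~\ref{sec:outer}.
\end{proof}

Substituting for $x$ shows that these six sets are exactly those of~\cite[Eqs.~(2)--(7)]{PKET}. For example, the two conditions in $\cR_{IN}^1$ read
\begin{gather*}
\frac{\bar q_1\bar q_2p_{03}+q_1r_1}{q_1\bar q_1\bar q_2p_{03}s_1}\lambda_1
+\frac{\bar q_2p_{03}+r_2}{\bar q_1\bar q_2p_{03}s_2}\lambda_2<1,\\
\frac{r_1}{s_1}\lambda_1+\frac{\bar q_2p_{03}+q_2r_2}{q_2s_2}\lambda_2<\bar q_1\bar q_2p_{03}.
\end{gather*}

\section{Inner Bound for the Stability Region: Drift Analysis} \label{sec:inner}

We begin with two facts that hold for every $\boldsymbol{\lambda}$ and serve in both proofs. In state $Q$, node $k$ transmits with probability $a_k=q_k\mathbf{1}\{Q_k>0\}$, and it transmits alone with probability $u_k=a_k\prod_{l\ne k}(1-a_l)$. Define the workloads
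\[
W_i=\frac{Q_i}{s_i},\qquad W_0=\frac{Q_0+r_1W_1+r_2W_2}{p_{03}}.
\]
Thus $W_0$ charges the relay in advance for its share of the packets still at the sources. From $\Delta Q_i=\lambda_i-s_iu_i$ and $\Delta Q_0=r_1u_1+r_2u_2-p_{03}u_0$ we get
\begin{equation} \label{eq:drift}
\Delta W_k=x_k-u_k,\qquad k=0,1,2.
\end{equation}
Next, since $1-a_l\ge\bar q_l$ for every node $l$,
\begin{equation} \label{eq:service}
\begin{aligned}
m_0(u)&\ge a_0 &&\text{in every state},\\
m_i(u)&\ge 1-a_0=\ell_i(u) &&\text{if } Q_i>0.
\end{aligned}
\end{equation}
The equality holds because, for $Q_i>0$, the two terms of $\ell_i(u)$ are $(1-a_0)(1-a_j)$ and $(1-a_0)a_j$.

\subsection{Three linear functions}

By symmetry, it suffices to prove Theorem~\ref{thm:inner} for $\boldsymbol{\lambda}\in\cR_{IN}^1\cap\cR_{IN}^R$. Let $\epsilon>0$ be the least slack in the three inequalities that define this set. Evaluate their left-hand sides at $W$ instead of $x$:
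\[
L_0=m_0(W),\quad L_1=L_0+\ell_1(W),\quad L_2=L_0+m_2(W).
\]
By~\eqref{eq:drift} and~\eqref{eq:service},
\begin{equation} \label{eq:busy}
Q_k>0\ \Longrightarrow\ \Delta L_k\le-\epsilon .
\end{equation}
For empty queues, with $\kappa=1/(1+p_{03}\bar q_1\bar q_2)<1$, we have
\begin{equation} \label{eq:empty}
\begin{aligned}
Q_1=0\ &\Longrightarrow\ L_1\le L_2,\\
Q_2=0\ &\Longrightarrow\ L_2= L_0,\\
Q_0=0\ &\Longrightarrow\ L_0\le\kappa L_1 .
\end{aligned}
\end{equation}
The first two lines are immediate from the definitions. For the third, $Q_0=0$ gives
\[
L_1-L_0\ge W_1+W_2\ge p_{03}W_0=p_{03}\bar q_1\bar q_2L_0 .
\]

\subsection{The telescoping sum}

Let $M$ be a constant that bounds all the jumps $|L_k'-L_k|$. Fix $\eta>0$ with $\eta M\le1$ and $\eta M^2\le\epsilon/2$, and put
\[
Z_k=e^{\eta L_k},\qquad \gamma=\eta\epsilon/2,\qquad K=1+2/\gamma .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\Delta Z_k\le(\eta\Delta L_k+\eta^2M^2)Z_k$. If $Q_k>0$, this is at most $-\gamma Z_k$, by~\eqref{eq:busy}. If $Q_k=0$, it is at most $2Z_k=\gamma(KZ_k-Z_k)$, and we bound the term $KZ_k$ by~\eqref{eq:empty}. Hence, in every state,
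\begin{align*}
\Delta Z_1&\le\gamma\,(KZ_2-Z_1),\\
\Delta Z_2&\le\gamma\,(KZ_0-Z_2),\\
\Delta Z_0&\le\gamma\,(KZ_1^{\kappa}-Z_0).
\end{align*}
Adding these with weights $1$, $K$ and $K^2$ gives
\begin{equation} \label{eq:telescope}
\Delta\left(Z_1+KZ_2+K^2Z_0\right)\le\gamma\left(K^3Z_1^{\kappa}-Z_1\right).
\end{equation}
Every queue length has a positive coefficient in $L_1$, and $\kappa<1$. So the right-hand side is at most $-1$ outside a finite set.

It remains to check the hypothesis on the chain. The conditions on $\boldsymbol{\lambda}$ force $\lambda_1,\lambda_2<1$ and $q_0>0$. The empty state therefore has a positive holding probability. In any other state, with positive probability nothing arrives and some packet is delivered or moves to the relay. This lowers $Q_0+2Q_1+2Q_2$, so the empty state is reachable from every state. Foster's criterion now gives Theorem~\ref{thm:inner}. \hfill$\square$

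\section{Outer Bound for the Stability Region} \label{sec:outer}

We use the following test for instability.

\begin{lemma} \label{lem:unstable}
Suppose that $V\ge0$ and that, for some constants $c,C>0$, we have $\Delta V\ge c$ and $(V'-V)^2\le C(1+V)$ in every state. Then some queue is unstable.
\end{lemma}

\begin{proof}
For $N\ge1$ let $f=N^2/(N+V)$. The identity
\[
f'-f=\frac{N^2}{(N+V)^2}\left[-(V'-V)+\frac{(V'-V)^2}{N+V'}\right]
\]
and $V'\ge0$ give
\[
\Delta f\le-\frac{cN^2}{(N+V)^2}+\frac{CN(1+V)}{(N+V)^2}.
\]
This bound never exceeds $C$, and at each fixed state it tends to $-c$ as $N\to\infty$. Choose $\delta>0$ with $C\delta<(1-\delta)c/2$. If all queues were substable, some finite set $F$ would satisfy $\Pr[Q^t\notin F]\le\delta$ for all large $t$. Take $N$ so large that $\Delta f\le-c/2$ on $F$. Then, for all large $t$,
\[
\E f(Q^{t+1})-\E f(Q^t)\le C\delta-(1-\delta)c/2<0,
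\]
which is impossible because $0\le f\le N$.
\end{proof}

Let $\boldsymbol{\lambda}\notin\cR_{OUT}$. If $x_0\ge1$, the lemma applies to $V=W_0+W_1+W_2$. Indeed, its jumps are bounded, and $u_0+u_1+u_2\le1$ gives $\Delta V\ge x_1+x_2>0$.

Otherwise $\boldsymbol{\lambda}\notin\cR_{OUT}^1\cup\cR_{OUT}^2$. Number the sources so that $m_1(x)\ge m_2(x)$. The identity
\begin{equation} \label{eq:convex}
\ell_i=\bar q_jm_i+q_jm_j
\end{equation}
shows that $m_2(x)\le\ell_1(x)\le m_1(x)$, so $\ell_1(x)<1$ would put $\boldsymbol{\lambda}$ in $\cR_{OUT}^1$. Therefore $m_1(x)\ge\ell_1(x)\ge1$, and in particular $\lambda_1>0$. There are two cases.

\emph{The case $q_1+q_2\le1$.} Here $\ell_1(u)\le1$ in every state: by~\eqref{eq:service} if $Q_1>0$, and because $\ell_1(u)\le q_2/\bar q_1$ if $Q_1=0$. So $G=\ell_1(W)\ge0$ has non-negative drift and bounded jumps. It rises by at least $1$ when both sources are silent and a packet arrives at source $1$. Hence
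\[
\Delta(G^2)=2G\,\Delta G+\E[(G'-G)^2\mid Q]\ge\lambda_1\bar q_1\bar q_2,
\]
and the lemma applies to $V=G^2$.

\emph{The case $q_1+q_2>1$.} By~\eqref{eq:convex},
\[
\ell_2(x)-\ell_1(x)=(q_1+q_2-1)\left(m_1(x)-m_2(x)\right)\ge0,
\]
so $\ell_i(x)\ge1$ for both sources. Take
\[
V=W_1W_2+\sum_{i=1}^2\frac{\bar q_i}{2}\left(\frac{W_i^2}{q_i}-W_i\right).
\]
Each $W_i$ is either $0$ or at least $1$, so $V\ge\sum_i\bar q_i^{\,2}W_i^2/(2q_i)$. As $|V'-V|$ is at most a constant times $1+W_1+W_2$, the jump condition of the lemma holds. Arrivals are independent of each other and of the departures, and the two sources never have departures in the same slot. Therefore
\begin{align*}
\Delta(W_1W_2)&=x_1x_2+\sum_{i=1}^2\left[(W_i-u_i)x_j-W_iu_j\right],\\
\tfrac12\Delta(W_i^2)&=(W_i-u_i)x_i-W_iu_i+\frac{x_i+u_i}{2s_i}.
\end{align*}
Together with~\eqref{eq:drift}, these give
\begin{multline*}
\Delta V=x_1x_2+\sum_{i=1}^2\bar q_i\Big[(W_i-u_i)\ell_i(x)-W_i\ell_i(u)\\
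+\frac{x_i+u_i}{2q_is_i}-\frac{x_i-u_i}{2}\Big].
\end{multline*}
We have $W_i\ge u_i$ and $\ell_i(x)\ge1$, while $W_i\ell_i(u)\le W_i$ by~\eqref{eq:service}. The first two terms in the bracket thus total at least $-u_i$, and
\[
\Delta V\ge\sum_{i=1}^2\bar q_i\,\frac{x_i+u_i}{2}\left(\frac1{q_is_i}-1\right)\ge\frac{\bar q_1^{\,2}x_1}{2q_1}>0 .
\]
The lemma applies, and Theorem~\ref{thm:outer} is proved. \hfill$\square$

\section{Numerical Results} \label{sec:results}

For illustration we take the two examples of~\cite{PKET}, in which $q_1=q_2=0.3$, $q_0=0.45$ and $p_{10}=p_{20}=p_{03}=0.9$. The table lists, to four decimals, the common rate at which the line $\lambda_1=\lambda_2$ leaves each region.

\begin{center}
\begin{tabular}{c|ccc}
$p_{13}=p_{23}$ & no relay & $\cR_{IN}$ & $\cR_{OUT}$\\ \hline
$0.25$ & $0.0525$ & $0.1182$ & $0.1943$\\
$0.40$ & $0.0840$ & $0.1304$ & $0.1974$
\end{tabular}
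\end{center}

The no-relay column also follows from the theorems. Setting $p_{10}=p_{20}=0$ makes $x_0=0$, and then $\cR_{IN}$ and $\cR_{OUT}$ both equal the two-user ALOHA region of~\cite{TM,Rao}, scaled by the link success probabilities.

\section{Conclusions} \label{sec:conclusions}

We proved the two bounds of~\cite{PKET} from the workload drift~\eqref{eq:drift} and the state-by-state relations~\eqref{eq:service}. The inner bound reduces to the telescoping inequality~\eqref{eq:telescope}. The outer bound, with its strict inequalities, reduces to the drift of a linear or quadratic function. Where the two bounds differ, the exact stability region is not determined here. Since the telescoping step does not use monotonicity of the chain, it may also be useful for larger networks in which nodes forward packets to one another.

\end{document}
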